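# Fourier Collapse in Symmetry-Aware Feature Learning: A Sharp Rank Threshold at Information Exponent Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Waber, Piccolo, Dandi and Krzakala study teachers built from $r=d^\delta$ cyclic shifts of one random direction in $\mathbb R^d$. For every $\delta<1/2$ and links of information exponent at least three, they prove that spherical online SGD recovers a teacher direction, and that weight sharing or augmentation saves a factor $r$ in samples. They leave general links of information exponent two open.

We show that their recovery theorem extends to such links only up to a sharp threshold. Let the link be an even polynomial whose first two Hermite degrees are $2$ and $q$, and let the reference step size be $\widetilde O(1/(rd))$. If $\delta>1/(q-1)$, the tied, augmented and untied learners all fail for $\exp(d^{c})$ samples, even at width $\exp(d^{c})$. Every weight collapses onto the same few Fourier modes, and the predictor becomes asymptotically uncorrelated with the target. If $\delta<1/(q-1)$, all three recover a teacher direction and the factor $r$ persists. Thus an arbitrarily small quadratic component in the link can turn polynomial sample complexity into stretched-exponential sample complexity.

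## 1 Introduction

Low-degree components of a target usually make its features easier to find. For Gaussian single-index models, the cost of online SGD is governed by the information exponent, the lowest Hermite degree of the link (Ben Arous et al., 2021). For a sum of $r$ orthonormal features, a quadratic component reveals their span, after which a component of degree $q$ separates them. This lowers the cost from $\widetilde O(rd^{q-1})$ to $\widetilde O(dr^{q-1})$ samples (Ren and Lee, 2025).

Features generated by a symmetry are in general only nearly orthogonal. We ask:

> *Does a quadratic component still help when the features form a symmetry orbit, and up to what size of the group?*

**A symmetric growing-rank model.** Waber et al. (2026) consider the teacher

$$f^*(x)=\frac1{\sqrt r}\sum_{k=0}^{r-1}\sigma(\langle \Pi^kw^*,x\rangle),\qquad r=d^\delta,\quad 0<\delta<\tfrac12,$$

where $\Pi$ is a cyclic shift of order $r$. For the Hermite link $\sigma=h_q$, $q\ge3$, their tied and augmented learners recover a direction in $\widetilde\Theta(d^{q-1})$ samples, and their untied learner in $\widetilde\Theta(rd^{q-1})$. For $\sigma=h_2$ they prove subspace recovery. They ask what happens when both kinds of component are present.

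**A sharp threshold.** The answer changes at

$$r=d^{1/(q-1)}.$$

Below this rank, the three procedures succeed, with the same $r$-fold separation. Above it, they find the teacher subspace and then lose almost all of it: the weights concentrate on a subspace of dimension at most $d^\nu$, for any fixed $\nu>0$. For the link $\sigma(z)=z^4-3$, the threshold is $r=d^{1/3}$.

**Proof mechanism.** The Gram matrix of the orbit is circulant, with eigenvalues about $1\pm\sqrt{r/d}$. Inside the teacher subspace, the quadratic component therefore selects a frequency at rate about $\sqrt{r/d}$. The degree-$q$ component selects a teacher direction at rate about $r^{-(q-2)/2}$. The threshold is where these rates meet.

Turning this comparison into a proof takes some care. The winning frequencies initially carry a polynomially small share of the mass, so a Euclidean perturbation bound does not reach the threshold. We use the cyclic symmetry to show that the nonlinear corrections are spread evenly over the orbit.

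## 2 Setting

### 2.1 Teacher model

Fix $0<\delta<1/2$, let $r=d^\delta$ divide $d$, and let $\Pi$ shift coordinates cyclically by $d/r$. The direction $w^*$ is uniform on $\mathbb S^{d-1}$. The samples are independent pairs $(x,y)$ with $x\sim\mathcal N(0,I_d)$ and $y=f^*(x)$.

**Assumption 1 (Link).** The link is a fixed even polynomial

$$\sigma=a_2h_2+\sum_{j=q}^Pa_jh_j,\qquad q\ge4,\quad a_2a_q\ne0,$$

where $(h_j)$ is the orthonormal Hermite basis.

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Let $U$ be the $d\times r$ matrix with columns $\Pi^kw^*$, and let $\Gamma=U^\top U$. A unit vector $w$ has correlation vector $m=U^\top w$ and orbit correlation $M(w)=\|m\|_\infty$. *Weak recovery* at a fixed level $\rho\in(0,1)$ means that some weight reaches $M(w)\ge\rho$.

### 2.2 Learning procedures

We use the three procedures of Waber et al. Each runs spherical online SGD on the correlation loss $-yf(x)$, from independent uniform initial weights.

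- The *tied* student ($\mathsf T$) is $r^{-1/2}\sum_k\sigma(\langle\Pi^kw,x\rangle)$, with step size $\eta$.
- The *untied* student ($\mathsf U$) is $N^{-1/2}\sum_{j\le N}\sigma(\langle w^j,x\rangle)$, with step size $\sqrt{N/r}\,\eta$.
- The *augmented* student ($\mathsf A$) is the untied one with its loss averaged over the $r$ shifts of $x$, with step size $\sqrt{rN}\,\eta$.

The weights do not interact. Each follows $w_{t+1}=(w_t+\alpha G_t)/|w_t+\alpha G_t|$, where, for a fresh sample $(x,y)$,

$$
\begin{aligned}
\mathsf T,\mathsf A:&\quad \alpha=\eta,&& G_t=(I-w_tw_t^\top)\,\frac y{\sqrt r}\sum_k\sigma'(\langle\Pi^kw_t,x\rangle)\,\Pi^{-k}x,\\
\mathsf U:&\quad \alpha=\eta/r,&& G_t=(I-w_tw_t^\top)\,\sqrt r\,y\,\sigma'(\langle w_t,x\rangle)\,x .
\end{aligned}
$$

**Assumption 2 (Step size).** For a fixed constant $C_\eta$, we have $0<\eta\le(\log d)^{C_\eta}/(rd)$.

This range contains every step size that Waber et al. use for directional recovery. It also contains the step size of Ren and Lee, which is $\eta=\widetilde\Theta(d^{-1}r^{-(q-2)/2})$ in this normalization.

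## 3 Main results

Assumptions 1 and 2 hold throughout.

### 3.1 Collapse above the threshold

**Theorem 3.1 (Fourier collapse).** *Let $1/(q-1)<\delta<1/2$ and fix $\nu>0$. There exist $c,C>0$ such that, for each of the three procedures and every width $N\le\exp(d^c)$, the following hold with probability $1-o(1)$.*

*(a) Every weight satisfies $M(w_t)\le d^{\nu}r^{-1/2}$ for all $t\le\exp(d^c)$.*

*(b) There is a $\Pi$-invariant subspace $V$ of the teacher subspace, determined by $w^*$, with $\dim V\le d^\nu$, such that every weight satisfies*

$$|P_Vw_t|^2\ge1-d^{-c}\qquad\text{whenever}\qquad \frac C\alpha\sqrt{\frac{d\log d}r}\le t\le\exp(d^c).$$

Taking $\nu<\delta/2$ excludes weak recovery at every level. In particular, the link $h_q$ is learned in polynomially many samples, while $h_q+ah_2$ is not learned at the same step size, for any fixed $a\ne0$. The collapse also rules out prediction.

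**Corollary 3.2 (Vanishing predictive correlation).** *At all times in Theorem 3.1(b), the student $f$ of each procedure satisfies*

$$\frac{|\mathbb E_x[f f^*]|}{\|f\|_{L^2}\|f^*\|_{L^2}}\le C\,d^{\nu/2}r^{-1/2}.$$

### 3.2 Recovery below the threshold

**Theorem 3.3 (Weak recovery).** *Let $0<\delta<1/(q-1)$, suppose that $\eta\ge d^{-O(1)}$, and fix $\rho\in(0,1)$. For any fixed weight, let $t_\rho$ be the first time at which $M(w_t)\ge\rho$. There exist $c,C>0$ such that, with probability $1-o(1)$,*

$$\frac c\alpha\Big(\frac r{\log r}\Big)^{(q-2)/2}\le t_\rho\le\frac C\alpha\Big(\frac r{\log r}\Big)^{(q-2)/2}.$$

Thus a tied or augmented weight needs $\widetilde\Theta(r^{(q-2)/2}/\eta)$ samples, and an untied weight needs $r$ times as many.

**Remark 3.4 (Scope).** Like the lower bounds of Waber et al., Theorem 3.1 concerns these three procedures and not all algorithms. We do not treat $\delta=1/(q-1)$. Nor do we treat step sizes above Assumption 2, such as the value $\widetilde\Theta(1/d)$ that they use for subspace recovery.

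## 4 Related work

**Links with information exponent two.** Ren and Lee (2025) prove directional recovery for exactly orthonormal teachers, with rank as large as $d$. Zhou et al. (2026) also study orthogonal teachers. Oko et al. (2024) allow nearly orthogonal features but assume information exponent at least three, and they suggest removing lower-degree terms by preprocessing. Theorem 3.1 shows that near-orthogonality cannot simply replace orthogonality when the quadratic term is kept, even though $\|\Gamma-I\|\to0$ at a polynomial rate.

**Failure of gradient dynamics.** The closest negative result is due to Şimşek et al. (2025). For equiangular teachers, they locate the angle at which the average feature becomes a local minimum, and they observe trapping numerically. Bietti et al. (2023) construct a rank-two link that traps Stiefel gradient flow. Barzilai and Shamir (2026) give SGD lower bounds in which alignment with the relevant subspace stays small. In our example the subspace is found quickly, and the trap is created by the random fluctuations of the teacher's own Gram matrix.

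**Weight sharing and data augmentation.** The model, the reduction to one weight and the coordinate variance bound of Appendix B come from Waber et al. (2026). The comparison of a leading coordinate with its competitors in Section 8 follows their work and that of Ren and Lee. Mori and Weber (2026) obtain an exact speedup from weight sharing for a fixed number of positions.

**Random initial data.** Expanding a solution into trees and estimating them by Gaussian moment bounds is standard in the study of PDEs with random data; see, for example, Burq and Tzvetkov (2008) for the gain of integrability from randomization. We combine this idea with Schatten-norm estimates adapted to the linear evolution.

## 5 Proof outline

Section 6 shows that a weight enters the teacher subspace while its correlation vector is still close to a multiple of a Gaussian vector. Above the threshold, Section 7 compares the subsequent dynamics with a linear evolution until few frequencies remain. It then finds a trapping region around those frequencies. Below the threshold, Section 8 shows that the coordinates evolve almost independently, so the largest one wins.

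We use the notation

$$\varepsilon=\sqrt{r/d},\qquad \ell_r=\sqrt{2\log r},\qquad \kappa=a_2^2,\qquad \psi(z)=\sum_{j\ge q}a_j^2z^j,\qquad\phi(z)=\kappa z^2+\psi(z).$$

Scalar functions act on vectors coordinatewise, and $\odot$ is the coordinatewise product. Set

$$\mu=\min\{1/8,\ \delta/2,\ 1/2-\delta,\ |\delta(q-1)-1|/2\}.$$

Then $\sqrt\varepsilon$, $r^{-1/2}$ and $\varepsilon\sqrt r$ are all at most $d^{-\mu}$, and

$$r^{-(q-2)/2}\le d^{-\mu}\varepsilon\ \text{ above the threshold},\qquad \varepsilon\le d^{-\mu}r^{-(q-2)/2}\ \text{ below it}.\tag{1}$$

A small constant $\gamma\in(0,1/10)$ is chosen last. The letter $L$ denotes a factor $d^{k\gamma}$, where $k$ depends only on $\sigma,\delta$ and may change between occurrences. Hence $Ld^{-\mu/2}\to0$ once $\gamma$ is small enough. Constants $c,C$ may depend on all fixed parameters, including $\gamma$.

An event holds *with overwhelming probability* if it fails with probability at most $\exp(-d^{c})$ for some $c>0$. We write $X\prec Y$ if, for every fixed $\gamma'>0$, the bound $X\le d^{\gamma'}Y$ holds with overwhelming probability. Only finitely many values of $\gamma'$ will be needed. All times and widths are at most $\exp(d^{c'})$ with $c'$ sufficiently small. Union bounds over the weights, and over any fixed number of time indices, are therefore implicit.

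## 6 Correlation dynamics and auxiliary estimates

### 6.1 Teacher geometry and noise

The matrix $\Gamma$ is circulant. Let $\lambda_\chi=\lambda_{-\chi}$ be its eigenvalue at frequency $\chi\in\mathbb Z_r$.

**Lemma 6.1 (Teacher spectrum).** *With probability $1-o(1)$, there is a number $\lambda^\circ$ such that:*

1. *$\|\Gamma-I\|\le\varepsilon\log d$.*
2. *The set $H=\{\chi:\lambda_\chi\ge\lambda^\circ\}$ has at most $r^{2\gamma}$ elements, and $\lambda_\chi\le\lambda^\circ-\varepsilon r^{-2\gamma}/2$ outside $H$.*
3. *$\lambda_{\max}-\lambda^\circ\ge\gamma\varepsilon\ell_r/2$, and at least $r^{\gamma^2}$ frequencies have $\lambda_\chi\ge\lambda_{\max}-3\gamma^2\varepsilon\ell_r$.*

The proof is in Appendix A. From now on, fix such a teacher and follow one weight. Write $w_0=z/|z|$ with $z\sim\mathcal N(0,I_d)$, and set

$$g=\Gamma^{-1/2}U^\top z\sim\mathcal N(0,I_r).$$

Let $\mathcal F_t$ be generated by $z$ and the first $t$ samples, and put $\xi_t=U^\top(G_t-\mathbb E[G_t\mid\mathcal F_t])$.

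**Lemma 6.2 (Noise).** *We have $\alpha^2|G_t|^2\prec\alpha/r$. Moreover, let $(\bar A_u)$ be deterministic.*

1. *If the matrices $A_u$ are $\mathcal F_u$-measurable and $\|A_u\|\le\bar A_u$, then $|\alpha\sum_uA_u\xi_u|\prec(\frac\alpha d\sum_u\bar A_u^2)^{1/2}$.*
2. *If the scalars $A_u$ are $\mathcal F_u$-measurable and $A_u^2(1+rm_{u,k}^2)\le\bar A_u^2$, then $|\alpha\sum_uA_u\xi_{u,k}|\prec(\frac\alpha{rd}\sum_u\bar A_u^2)^{1/2}$.*

The proof is in Appendix B. When a bound on $A_u$ is known only on an $\mathcal F_u$-measurable event, we multiply $A_u$ by its indicator.

### 6.2 Correlation recursion

By Hermite orthogonality, $\mathbb E[G_t\mid\mathcal F_t]$ is the spherical gradient of $F(w)=\sum_k\phi(m_k)$. Put $\pi_t=\langle m_t,\phi'(m_t)\rangle$ and $Z_t=(1+\alpha^2|G_t|^2)^{1/2}$. Then

$$Z_tm_{t+1}=m_t+\alpha\big(\Gamma\phi'(m_t)-\pi_tm_t\big)+\alpha\xi_t.\tag{2}$$

To remove the common scalar factors, choose a starting time, a positive starting scale and a number $\lambda\in[1/2,2]$. Define

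$$s_{t+1}=s_t(1-\alpha\pi_t)(1+2\kappa\alpha\lambda)/Z_t,\qquad b_t=m_t/s_t .$$

Dividing (2) by $Z_ts_{t+1}$ gives

$$b_{t+1}=Wb_t+\alpha s_t^{-1}\Gamma\psi'(s_tb_t)+\zeta_t,\qquad W=\frac{I+2\kappa\alpha\Gamma}{1+2\kappa\alpha\lambda}.\tag{3}$$

Here $\zeta_t=\alpha_ts_t^{-1}\xi_t+O(\alpha^2|b_t|)$, where $\alpha_t=\alpha(1+O(\alpha))$ and $s_t$ are $\mathcal F_t$-measurable.

### 6.3 Entry into the teacher subspace

**Lemma 6.3.** *Let $t_0=\lceil C\alpha^{-1}\log d\rceil$ with $C$ large. Then $\big||m_t|^2-1\big|\prec r^{-1/2}$ for $t\ge t_0$, and $\|m_t\|_\infty\prec r^{-1/2}$ for $t\le t_0$. Moreover, $m_{t_0}$ is a positive multiple of $g+v_0$, where $|v_0|\prec1$ and $\|v_0\|_\infty\prec d^{-\mu}$.*

*Proof.* **Step 1: The norm.** On $\lceil1/\alpha\rceil$ steps starting at time $u$, recursion (2) is a perturbed Euler scheme for

$$\dot m=\Gamma\phi'(m)-\pi m,\qquad\pi=\langle m,\phi'(m)\rangle .$$

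This vector field vanishes at $0$ and is Lipschitz on bounded sets, uniformly in $d$. By Lemma 6.2, the partial sums of the noise are $\prec d^{-1/2}$, and $\sum(Z_t-1)\prec1/r$. Grönwall's inequality shows that the distance to the ODE solution is $\prec d^{-1/2}+|m_u|/r$.

Since $\pi\ge2\kappa|m|^2$ and $|\phi'(m)|\le C|m|$, the ODE satisfies

$$\tfrac{d}{dt}|m|^2=2\pi\big(1-|m|^2+O(\varepsilon\log d)\big).$$

With overwhelming probability $|m_0|\ge\varepsilon/2$, whereas $d^{-1/2}=\varepsilon r^{-1/2}$. Hence $|m|$ grows by a constant factor on each interval until it reaches $1/2$. Afterwards $1-|m|^2$ shrinks by a constant factor on each interval, up to an additive error $\prec r^{-1/2}$. Together with $|m|^2\le\|\Gamma\|$, this proves the first claim. It also gives $|m_t|\ge c\min(1,\varepsilon e^{c\alpha t})$.

**Step 2: The direction.** Use (3) with $\lambda=1$ and $b_0=U^\top z=\Gamma^{1/2}g$. As long as $\|b_u-g\|_\infty\le1/2$, we have $|b_u|\asymp\sqrt r$, $\|b_u\|_\infty\prec1$ and

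$$cr\le s_u^{-2}\le Cr\max(1,\varepsilon^{-2}e^{-2c\alpha u}).$$

Up to time $t_0$, the terms $b_0-g$ and $\sum(W-I)b_u$ have norm $\prec\varepsilon\sqrt r$. The nonlinear terms and the $O(\alpha^2|b_u|)$ terms have total norm $\prec r^{-1/2}$.

The upper bounds on $\alpha s_u^{-2}$ sum to at most $Cd$, and $s_u^{-2}(1+rm_{u,k}^2)=s_u^{-2}+rb_{u,k}^2$. By Lemma 6.2, the martingale term has norm $\prec1$ and coordinates $\prec r^{-1/2}$. Thus $|b_t-g|\prec1$ and $\|b_t-g\|_\infty\prec d^{-\mu}$. This closes the induction and proves the remaining claims. ∎

**Lemma 6.4 (Noise after entry).** *Consider at most $L/(\varepsilon\alpha)$ consecutive steps after $t_0$, deterministic matrices $A_u$ of bounded norm, and a deterministic number $B$. With overwhelming probability, if $|b_u|\le B$ at all these steps, then*

$$\Big|\sum_uA_u\zeta_u\Big|\le Ld^{-\mu}r^{-1/2}B .$$

*Proof.* Here $s_u^{-1}\le2B$. Lemma 6.2 bounds the martingale part by $LB(\varepsilon d)^{-1/2}=LB\sqrt{\varepsilon/r}$. The remaining terms total at most $LB\alpha/\varepsilon$, which is smaller. ∎

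In the next two sections we restart the clock at $t_0$ and take $b_0=g+v_0$.

## 7 Proof of collapse above the threshold

Let $\widehat v$ be the unitary discrete Fourier transform of $v\in\mathbb R^r$. The Wiener norm $\|v\|_{\mathcal W}=r^{-1/2}\sum_\chi|\widehat v_\chi|$ satisfies

$$r^{-1/2}|v|\le\|v\|_\infty\le\|v\|_{\mathcal W}\le|v|,\qquad\|v\odot v'\|_{\mathcal W}\le\|v\|_{\mathcal W}\|v'\|_{\mathcal W}.\tag{4}$$

Write $\|\cdot\|_{S_p}$ for the Schatten norms. For circulant $A$,

$$\|Av\|_{\mathcal W}\le\|A\|\,\|v\|_{\mathcal W},\qquad\|Av\|_{\mathcal W}\le r^{-1/2}\|A\|_{S_1}\|\widehat v\|_\infty.\tag{5}$$

Let $P_H$ project onto the frequencies in $H$, and put $P_H^\perp=I-P_H$. Define the cone

$$\mathcal C=\big\{m:\ \|P_H^\perp m\|_{\mathcal W}\le d^{-\mu/2}r^{-1/2}|P_Hm|\big\},$$

and set

$$J=\lceil2/\mu\rceil,\qquad t_1=\Big\lceil\frac{\ell_r}{\kappa\gamma\varepsilon\alpha}\Big\rceil,\qquad t_2=(J+2)t_1,\qquad n_0=\Big\lceil\frac1{\alpha\varepsilon\log d}\Big\rceil .$$

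Note that $J$ does not depend on $\gamma$.

**Proposition 7.1 (Reaching the cone).** *With overwhelming probability, $\|m_t\|_\infty\le Lr^{-1/2}$ for all $t\le t_2$, and $m_{t_2}\in\mathcal C$.*

**Proposition 7.2 (Staying near the cone).** *With overwhelming probability, if $m_u\in\mathcal C$, then $m_{u+n_0}\in\mathcal C$. In that case, for $u\le t\le u+n_0$,*

$$\|m_t\|_\infty\le Lr^{-1/2},\qquad|P_H^\perp m_t|\le Cd^{-\mu/2}.$$

*Proof of Theorem 3.1.* Lemma 6.3 and the two propositions give (a), once $\gamma$ is small enough that $L\le d^\nu$. For (b), take $V=U(\operatorname{range}P_H)$. This subspace is $\Pi$-invariant, has dimension $|H|$, and satisfies

$$|P_Vw_t|^2=\langle P_Hm_t,\Gamma^{-1}P_Hm_t\rangle\ge1-d^{-c}$$

after time $t_2$. Finally, $t_0+t_2\le C\sqrt{\log d}/(\varepsilon\alpha)$. ∎

### 7.1 The linear evolution

Use (3) with $\lambda=\lambda_{\max}$. Then $\|W\|=1$ and $W\succeq(1-C\alpha\varepsilon\log d)I$. Define

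$$\beta_t=r^{-1/2}\|W^t\|_{S_2}\in[r^{-1/2},1],$$

which is the standard deviation of a coordinate of $W^tg$.

By Lemma 6.1(3), the eigenvalues of $W^{t_1}$ outside $H$ are at most $r^{-2+o(1)}$. Consequently

$$\|P_H^\perp W^{t_1}\|\le1/r,\qquad\text{and}\qquad\|W^t\|_{S_1}\le L,\quad\beta_t\le Lr^{-1/2}\quad\text{for }t\ge t_1.\tag{6}$$

The same lemma shows that, for $t\le t_2$, at least $r^{\gamma^2}$ eigenvalues of $W^t$ exceed $a:=r^{-13\gamma(J+2)}$. Let $\widetilde W$ be $W^t$ with its eigenvalues capped at $a$. Then $\|\widetilde W\|_{S_2}\ge r^{\gamma^2/2}\|\widetilde W\|$. Gaussian concentration and $|v_0|\prec1$ therefore give, with overwhelming probability,

$$|W^tb_0|\ge|\widetilde Wg|-a|v_0|\ge\tfrac12\|\widetilde W\|_{S_2}\ge\tfrac a2\|W^t\|_{S_2}\ge\sqrt r\,\beta_t/L.\tag{7}$$

### 7.2 Tree estimates

A *tree of depth $0$ at time $t$* is one of the vectors

$$W^tg\qquad\text{or}\qquad\beta_uW^{t-u}v\quad(0\le u\le t,\ |v|\le1).$$

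The free vector $v$ is arbitrary and may depend on $g$. A *tree of depth at most $i+1$ at time $t$* is either a tree of depth $0$ at time $t$, or a vector

$$\beta_u^{2-j}\,W^{t-1-u}\,\Gamma(Y_1\odot\dots\odot Y_{j-1}).\tag{8}$$

Here $u<t$, the integer $j\in[q,P]$ is even, and the $Y_l$ are trees of depth at most $i$ at time $u$.

**Lemma 7.3.** *Simultaneously for all trees $Y$ of depth at most $J$ at any time $t$,*

$$\|Y\|_\infty\prec\beta_t,\qquad\|\widehat Y\|_\infty\prec1 .$$

*With overwhelming probability, every tree of depth at most $i\le J$ at a time $t\ge(i+2)t_1$ also satisfies $\|Y\|_{\mathcal W}\le Lr^{-1/2}$.*

*Proof.* **Step 1: Removing the free vectors.** Fix the shape of the tree and its time labels. Let $Y^\sharp$ be obtained by putting a fresh standard Gaussian vector in place of the free vector at each leaf.

A coordinate $Y_k$ is a multilinear form in the free vectors. It is therefore bounded by the Hilbert–Schmidt norm of that form, which equals $\mathbb E[(Y_k^\sharp)^2\mid g]^{1/2}$. The same holds for Fourier coefficients. The vector $Y^\sharp$ is a Gaussian polynomial of bounded degree. By Jensen's inequality and hypercontractivity, the first two claims follow from

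$$\|Y^\sharp_k\|_{L^2}\le(\log d)^C\beta_t,\qquad\|\widehat{Y^\sharp}_\chi\|_{L^2}\le(\log d)^C.\tag{9}$$

**Step 2: A Jacobian bound.** We prove (9) by induction on the depth, together with

$$\|\nabla Y^\sharp\|_{S_p}\le Q\,\|W^t\|_{S_p}\qquad\text{for all }p\in[2,\infty].\tag{10}$$

Here the Jacobian is taken in all the Gaussian variables, and $Q$ is a random variable whose moments of each fixed order are at most $(\log d)^C$.

First, (10) implies (9). The polynomial $Y^\sharp$ is odd, hence centered. The Gaussian Poincaré inequality and the case $p=\infty$ give the second bound in (9). The case $p=2$ gives $\mathbb E|Y^\sharp|^2\le(\log d)^Cr\beta_t^2$. Shifting all the Gaussian vectors cyclically shifts $Y^\sharp$, so its coordinates are identically distributed. This gives the first bound in (9).

At depth $0$, (10) is immediate for $W^tg$. For the other leaves, Chebyshev's sum inequality and Jensen's inequality give

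$$\operatorname{Tr}W^{pt}\ge\big(r^{-1}\operatorname{Tr}W^{pu}\big)\operatorname{Tr}W^{p(t-u)}\ge\beta_u^p\operatorname{Tr}W^{p(t-u)},$$

which is (10) with $Q=1$.

For the tree (8), put $n=t-1-u$. Its Jacobian is $\sum_lW^n\Gamma D_l\nabla Y_l^\sharp$, where $D_l$ is the diagonal matrix with diagonal $\bigodot_{l'\ne l}(Y^\sharp_{l'}/\beta_u)$. By (9) for the subtrees and hypercontractivity, $\|D_l\|$ has polylogarithmic moments. Hölder's inequality for Schatten norms and (10) for the subtrees give

$$
\begin{aligned}
\|W^n\Gamma D_l\nabla Y^\sharp_l\|_{S_p}&\le2\|D_l\|Q_l\,\|W^n\|_{S_{p(n+u)/n}}\|W^u\|_{S_{p(n+u)/u}}\\
&=2\|D_l\|Q_l\,\|W^{t-1}\|_{S_p}.
\end{aligned}
$$

If $n$ or $u$ is zero, the corresponding factor is estimated in operator norm. Since $W\succeq I/2$, this proves (10).

**Step 3: The Wiener norm.** We use induction on $i$. For $W^tg$, and for $\beta_uW^{t-u}v$ with $t-u\ge t_1$, apply (5) and (6). In the remaining case of depth $0$ we have $u\ge t_1$, so $\|Y\|_{\mathcal W}\le\beta_u\le Lr^{-1/2}$.

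Now consider (8) with $t\ge(i+3)t_1$. It equals $W^{t-1-u}Y'$, where $Y'$ is a tree at time $u+1$, so $\|\widehat{Y'}\|_\infty\prec1$. If $t-1-u\ge t_1$, apply (5) and (6) again. Otherwise $u\ge(i+2)t_1$. Then (4), the induction hypothesis and $\beta_u\ge r^{-1/2}$ give

$$\|Y\|_{\mathcal W}\le2\beta_u^{2-j}(Lr^{-1/2})^{j-1}\le Lr^{-1/2}.\qquad∎$$

### 7.3 Reaching the cone

*Proof of Proposition 7.1.* Work on the event where (7) and Lemma 7.3 hold, with $\|Y\|_\infty\le d^\gamma\beta_t$ for every tree and $2+|v_0|\le d^\gamma$. We show by induction that, for $u\le t_2$,

$$\|b_u\|_\infty\le3d^{2\gamma}\beta_u,\qquad|b_u|\ge\tfrac12|W^ub_0|.\tag{11}$$

Assume (11) for all $u<t$.

**Step 1: The integral equation.** Iterating (3) gives $b=b^{(0)}+\mathcal N(b)$, where

$$b^{(0)}_t=W^tb_0+\sum_{u<t}W^{t-1-u}\zeta_u,\qquad\mathcal N(b)_t=\sum_{u<t}\sum_{j\ge q}\omega_{u,j}\,\beta_u^{2-j}W^{t-1-u}\Gamma b_u^{\odot(j-1)},$$

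and $\omega_{u,j}=\alpha ja_j^2(s_u\beta_u)^{j-2}$. In the definition of $\mathcal N$, these weights are frozen at their values along the actual trajectory.

By (7) and (11), $s_u\beta_u=|m_u|\beta_u/|b_u|\le Lr^{-1/2}$. Hence (1) gives

$$\sum_{u<t}\sum_j\omega_{u,j}\le L\varepsilon^{-1}r^{-(q-2)/2}\le Ld^{-\mu}.\tag{12}$$

**Step 2: The noise as a sum of trees.** Divide $[0,t_2]$ into at most $L$ blocks of $n_0$ steps. The matrices $W^{-i}$, $i\le n_0$, are bounded, so $\beta_u$ varies by a bounded factor within a block. The block starting at $u_0$ contributes

$$\beta_{u_0}W^{t-u_0}\Big[\beta_{u_0}^{-1}\sum_uW^{u_0-1-u}\zeta_u\Big]$$

to $b^{(0)}_t$, where the sum runs over the steps $u<t$ of that block. By (11) and Lemma 6.4, the bracket has norm at most $Ld^{-\mu}$.

Thus $b_t^{(0)}$ is a nonnegative combination of trees of depth $0$, with total weight at most $d^\gamma$. The terms other than $W^tb_0$ have total weight at most $Ld^{-\mu}$. The same is true at all earlier times.

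**Step 3: Picard iteration.** Define $b^{(i+1)}=b^{(0)}+\mathcal N(b^{(i)})$. Expand the products and use (12). By induction on $i\le J$, the difference $b^{(i)}_u-W^ub_0$ is a combination of trees of depth at most $i$ at time $u$, with total weight at most $Ld^{-\mu}$. In particular, $\|b^{(i)}_u\|_\infty\le2d^{2\gamma}\beta_u$.

On the set $\{\|v\|_\infty\le3d^{2\gamma}\beta_u\}$, the map $v\mapsto\beta_u^{2-j}v^{\odot(j-1)}$ is $L$-Lipschitz in Euclidean norm. Therefore $E_i=\max_{u\le t}|b_u-b_u^{(i)}|$ satisfies

$$E_0\le\sqrt r,\qquad E_{i+1}\le Ld^{-\mu}E_i\le d^{-\mu/2}E_i .$$

So $E_J\le\sqrt r/d\le d^{-\mu}r^{-1/2}$. It follows that

$$\|b_t-W^tb_0\|_\infty\le Ld^{-\mu}\beta_t,\qquad|b_t-W^tb_0|\le Ld^{-\mu}\sqrt r\,\beta_t .$$

Together with (7), this proves (11) at time $t$. Since $\|m_t\|_\infty=|m_t|\,\|b_t\|_\infty/|b_t|$, the first claim follows.

**Step 4: The state at time $t_2$.** The last part of Lemma 7.3 applies to every tree in $b^{(J)}_{t_2}$. Using also (4) and (6),

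$$\|P_H^\perp b_{t_2}\|_{\mathcal W}\le|P_H^\perp W^{t_2}b_0|+Ld^{-\mu}r^{-1/2}+E_J\le Ld^{-\mu}r^{-1/2}.$$

Hence $|P_H^\perp b_{t_2}|\le Ld^{-\mu}$. By (7) and (11), $|b_{t_2}|\ge1/L$, so also $|P_Hb_{t_2}|\ge1/L$. For small $\gamma$ this places $b_{t_2}$, and therefore $m_{t_2}$, in $\mathcal C$. ∎

### 7.4 Staying near the cone

*Proof of Proposition 7.2.* Restart the clock at $u$. Use (3) with $\lambda=\lambda^\circ$, scaled so that $|P_Hb_0|=1$. For $t\le n_0$, Lemma 6.1 gives

$$\|W^t\|\le C,\qquad|P_HW^tb_0|\ge1,\qquad\|P_H^\perp W^t\|\le1,\qquad\|P_H^\perp W^{n_0}\|\le1-\frac{c\,r^{-2\gamma}}{\log d}.$$

By Cauchy–Schwarz, $\|b_0\|_{\mathcal W}\le(\sqrt{|H|}+1)r^{-1/2}$.

As long as $\|b_t-W^tb_0\|_{\mathcal W}\le r^{-1/2}/2$, we have $1/2\le|b_t|\le C$, $s_t\le C$ and $\|b_t\|_{\mathcal W}\le Lr^{-1/2}$. By (4) and (1), the nonlinear terms of (3) then have total Wiener norm at most

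$$L\alpha n_0\,r^{-(q-1)/2}\le Ld^{-\mu}r^{-1/2}.$$

Lemma 6.4 gives the same bound for the noise. Thus $\|b_t-W^tb_0\|_{\mathcal W}\le Ld^{-\mu}r^{-1/2}$ throughout the block. This proves the two bounds at intermediate times. At the end of the block,

$$\frac{\|P_H^\perp b_{n_0}\|_{\mathcal W}}{|P_Hb_{n_0}|}\le\frac{1-c\,r^{-2\gamma}/\log d+Ld^{-\mu/2}}{1-Ld^{-\mu}}\;d^{-\mu/2}r^{-1/2}.$$

For small $\gamma$, the first factor on the right is less than one. ∎

### 7.5 Prediction

*Proof of Corollary 3.2.* Each student has the form $f=N^{-1/2}\sum_{i\le N}\sigma(\langle v_i,x\rangle)$, with $N=r$ in the tied case. Since $V$ is $\Pi$-invariant, $|P_Vv_i|^2\ge1/2$ for every $i$. Hermite orthogonality gives

$$0\le\mathbb E_x[ff^*]=(Nr)^{-1/2}\sum_iF(v_i)\le C\sqrt{N/r},$$

$$\|f\|_{L^2}^2\ge\frac\kappa N\Big\|\sum_iv_iv_i^\top\Big\|_{S_2}^2\ge\frac{\kappa N}{4\dim V}.$$

Finally, $\|f^*\|_{L^2}^2=F(w^*)\ge\phi(1)$. ∎

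## 8 Proof of weak recovery below the threshold

*Proof of Theorem 3.3.* Let $k_*$ maximize $|g_k|$, and put $X=\{k:|g_k|>(1-\gamma)\ell_r\}$. With probability $1-o(1)$,

$$|g_{k_*}|=(1+o(1))\ell_r,\qquad\max_{k\ne k_*}|g_k|\le\big(1-(\log d)^{-2}\big)|g_{k_*}|,\qquad|X|\le r^{2\gamma}.$$

The first two statements are standard facts about Gaussian extremes (see Waber et al., 2026, Appendix A). The third follows from Markov's inequality.

**Step 1: A change of clock.** Use (3) with $\lambda=1$. Write $\psi'(z)=qa_q^2z^{q-1}(1+\theta(z))$, where $0\le\theta(z)\le Cz^2$ on $[-1,1]$. Define

$$\tau_0=0,\qquad\tau_{t+1}=\tau_t+\alpha qa_q^2s_t^{q-2},$$

and regard $b$ and $m$ as step functions of $\tau$. For a large constant $K$, let

$$\mathcal B(b)=\frac{2\kappa}{qa_q^2}\min(|b|,K\sqrt r)^{q-2}\,(\Gamma-I)b .$$

By (1), this map is globally $Ld^{-\mu}$-Lipschitz. Put $\bar\tau=\ell_r^{2-q}$. Stop at the first $\tau_t$ where one of the following conditions fails:

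$$|b|\le K\sqrt r,\qquad\tau\le\bar\tau,\qquad\int_0^\tau\|\mathcal B(b)\|_\infty\le d^{-\mu/2},\qquad\int_0^\tau\|b\|_\infty^{q-2}\le d^\gamma.\tag{13}$$

One step changes each integral by $O(\alpha)$. The first two conditions and $|m_t|\ge1/2$ imply that the number of steps satisfies

$$\alpha t\le C(r/\log r)^{(q-2)/2}\le1/\varepsilon.\tag{14}$$

Up to and including the stopping time,

$$b(\tau)=g+\int_0^\tau\big[b^{\odot(q-1)}\odot(1+\theta(m))+\mathcal B(b)\big]+v_0+R(\tau),\qquad|R(\tau)|\le Ld^{-\mu}.\tag{15}$$

Indeed, $R$ collects four contributions.

- The noise and the $O(\alpha^2|b_t|)$ terms are bounded as in Lemma 6.4.
- The linear term of (3) is $2\kappa\alpha(\Gamma-I)b_t$, whereas $\mathcal B$ contributes $|m_t|^{q-2}$ times this. By Lemma 6.3, the differences total at most $L\varepsilon r^{(q-2)/2}$.
- Replacing $\Gamma$ by $I$ in the nonlinear term costs at most $L\varepsilon\sqrt r$, by the first and last conditions in (13).
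- An incomplete step costs $O(\alpha\sqrt r)$.

**Step 2: Individual coordinates.** By (13) and (15), each coordinate solves the integral form of $b_k'=b_k^{q-1}(1+\theta(m_k))$, with error at most $\Delta=2d^{-\mu/2}$.

Suppose $|g_k|>\Delta$. Then $b_k$ keeps its sign, and

$$|b_k|\ge y_k:=|g_k|-\Delta+\int_0^\tau|b_k|^{q-1},\qquad y_k'\ge y_k^{q-1}.$$

This has two consequences. First, $|b|\ge\sqrt r/2$, and hence $\theta(m_k)\le Cb_k^2/r$. Second, the process stops before the blow-up time

$$\tau_*=\frac{(|g_{k_*}|-\Delta)^{2-q}}{q-2}<\bar\tau .$$

So the second condition in (13) does not fail. The corresponding upper comparison gives, for every $k$,

$$|b_k(\tau)|\le(|g_k|+\Delta)\left[1-\Big(1+\frac Lr\Big)\Big(\frac{|g_k|+\Delta}{|g_{k_*}|-\Delta}\Big)^{q-2}\frac\tau{\tau_*}\right]^{-1/(q-2)},$$

as long as the right side stays below $(\log d)^2$. Therefore

$$
\begin{aligned}
|b_k|&\le C(\log d)^{3/2}&&\text{for }k\ne k_*,\\
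|b_k|&\le C_\gamma(|g_k|+\Delta)&&\text{for }k\notin X,\\
|b_k|&\le2(|g_k|+\Delta)&&\text{for all }k\text{, when }\tau\le\tau_*/4,
\end{aligned}\tag{16}
$$

where $C_\gamma$ does not depend on $K$. For the leading coordinate, $\int|b_{k_*}|^{q-2}\le\int y_{k_*}'/y_{k_*}\le C\log d$. Hence the last condition in (13) does not fail.

**Step 3: The coupling between coordinates.** Let $\Lambda=C_\gamma\ell_r$ and $\varphi(z)=z\min(|z|,\Lambda)^{q-2}$. Consider the auxiliary equation

$$\widetilde b'=\varphi(\widetilde b)+\mathcal B(\widetilde b),\qquad\widetilde b(0)=g .$$

Its vector field is odd and $C\Lambda^{q-2}$-Lipschitz, and $\Lambda^{q-2}\bar\tau=O(1)$. So $g\mapsto\widetilde b(\tau)$ is odd and $C$-Lipschitz for $\tau\le\bar\tau$.

Each coordinate of $(\Gamma-I)\widetilde b(\tau)$ is thus a centered, $C\varepsilon\log d$-Lipschitz function of $g$. By Gaussian concentration, the expected maximum of their absolute values is at most $C\varepsilon(\log d)^{3/2}$. Markov's inequality and (1) give, with probability $1-o(1)$,

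$$\int_0^{\bar\tau}\|\mathcal B(\widetilde b)\|_\infty\le Ld^{-\mu}.$$

Grönwall's inequality in each coordinate then gives $\|\widetilde b\|_\infty\le C\ell_r$.

Let $D$ be the restriction of $b-\widetilde b$ to the complement of $X$. On that set, (16) gives $b_k^{q-1}=\varphi(b_k)$ and $\theta(m_k)\le L/r$. Moreover,

$$|b-\widetilde b|\le|D|+\sqrt{|X|}\,\big(\|b\|_\infty+\|\widetilde b\|_\infty\big),$$

and the last term has integral at most $L$ by (13). Subtracting the auxiliary equation from (15) gives

$$|D(\tau)|\le L+C\Lambda^{q-2}\int_0^\tau|D|,$$

so $|D|\le L$. Consequently

$$\int_0^\tau\|\mathcal B(b)\|_\infty\le\int_0^\tau\|\mathcal B(\widetilde b)\|_\infty+Ld^{-\mu}\int_0^\tau|b-\widetilde b|\le Ld^{-\mu}.$$

The third condition in (13) therefore does not fail.

**Step 4: The recovery time.** The process must stop because $|b|>K\sqrt r$. By (16), the coordinates other than $k_*$ have total norm at most $3C_\gamma\sqrt r$. Since $|m|=1-o(1)$, a sufficiently large $K$ gives $|m_{k_*}|\ge\rho$. Then (14) is the required upper bound, as $t_0$ is of smaller order.

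For the lower bound, Lemma 6.3 and (16) give $\|m\|_\infty=o(1)$ until $\tau=\tau_*/4$. Since $s_t\le Cr^{-1/2}$, reaching this value of $\tau$ takes at least $c\alpha^{-1}(r/\log r)^{(q-2)/2}$ steps. ∎

## 9 Conclusion

For even polynomial links of information exponent two, and step sizes up to $\widetilde O(1/(rd))$, directional recovery and its $r$-fold separation hold for $\delta<1/(q-1)$ and fail for $1/(q-1)<\delta<1/2$. The failure is one of optimization. Since

$$F(w)\le(1+o(1))\big(\kappa+\psi(1)M(w)^{q-2}\big)\qquad\text{and}\qquad F(w^*)\ge\kappa+\psi(1),$$

every global maximizer of $F$ still has $M(w)\to1$. Weight sharing and augmentation leave this objective unchanged, so above the threshold they only bring the learner to the trap sooner.

Larger step sizes and links that are not even remain open. So does the squared loss. For the tied student, that loss penalizes concentration on a few frequencies, and it may therefore behave differently.

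## Appendix A: Teacher geometry

*Proof of Lemma 6.1.* Write $w^*=z^*/|z^*|$ with $z^*$ standard Gaussian. Each eigenspace of $\Pi$ has complex dimension $d/r=\varepsilon^{-2}$, and $\lambda_\chi$ is $r$ times the squared norm of the corresponding projection of $w^*$. Hence

$$\lambda_\chi=\frac d{|z^*|^2}(1+\varepsilon X_\chi).$$

For $0<\chi<r/2$, the $X_\chi$ are independent standardized Gamma variables of shape $d/r$. At the at most two real frequencies, $X_\chi$ is centered with variance $2$. With probability $1-o(1)$, those two satisfy $|X_\chi|\le\ell_r/2$, and $d/|z^*|^2=1+o(\varepsilon)$.

By Stirling's formula, the standardized Gamma density is $(1+o(1))(2\pi)^{-1/2}e^{-x^2/2}$, uniformly for $|x|\le2\ell_r$. Chernoff's bound gives $\mathbb P(|X_\chi|>2\ell_r)\le r^{-3}$, which proves (1). The expected numbers of frequencies in the relevant ranges are as follows.

| Range of $X_\chi$ | Expected number |
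|---|---|
| above $(1+\gamma^2)\ell_r$ | $o(1)$ |
| above $(1-\gamma^2)\ell_r$ | $r^{2\gamma^2-\gamma^4+o(1)}$ |
| above $(1-\gamma)\ell_r$ | $r^{2\gamma-\gamma^2+o(1)}$ |
| within $r^{-2\gamma}$ of $(1-\gamma)\ell_r$ | $r^{-\gamma^2+o(1)}$ |

Apply binomial concentration to the second row and Markov's inequality to the others. Claims (2) and (3) follow with

$$\lambda^\circ=\frac d{|z^*|^2}\big(1+\varepsilon(1-\gamma)\ell_r\big).\qquad∎$$

## Appendix B: Stochastic gradient estimates

We use two standard inequalities, valid for $p\ge2$ and for variables with values in a Hilbert space.

- *Hypercontractivity* (Janson, 1997). A Gaussian polynomial $Q$ of degree $k$ satisfies $\|Q\|_{L^p}\le(p-1)^{k/2}\|Q\|_{L^2}$.
- *Burkholder's inequality* (Burkholder, 1988). Martingale differences satisfy $\|\sum_uX_u\|_{L^p}\le(p-1)(\sum_u\|X_u\|_{L^p}^2)^{1/2}$.

*Proof of Lemma 6.2.* Let $v$ be a unit vector whose orbit has a Gram matrix of norm at most $2$. We claim that

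$$\alpha\,\mathbb E[\langle v,G_t\rangle^2\mid\mathcal F_t]\le C\eta\,(1+r\langle v,w_t\rangle^2).\tag{17}$$

We have $\mathbb Ey^2=F(w^*)\le C$. By Cauchy–Schwarz and hypercontractivity, the factor $y$ in $G_t$ therefore costs only a constant. This settles the untied case.

In the tied case, write $w=w_t$ and

$$\Phi(x)=r^{-1/2}\sum_k\sigma'(\langle\Pi^kw,x\rangle)\Pi^kv .$$

Without the factor $y$ and the spherical projection, the quantity to bound is $\langle\Phi(x),x\rangle$. Gaussian integration by parts and the bound on the Gram matrix give

$$\mathbb E\big(\langle\Phi,x\rangle-\operatorname{div}\Phi\big)^2\le\mathbb E|\Phi|^2+\mathbb E\|\nabla\Phi\|_{S_2}^2\le C .$$

Both $\operatorname{div}\Phi$ and the term removed by the spherical projection equal $\langle v,w\rangle r^{-1/2}$ times a sum of $r$ variables bounded in $L^2$. This proves (17).

Sum (17) over the standard basis vectors, whose orbits are orthonormal. Separately, sum it over the columns of $U$. We obtain

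$$\alpha\,\mathbb E[|G_t|^2\mid\mathcal F_t]\le C\eta d,\qquad\alpha\,\mathbb E[|\xi_t|^2\mid\mathcal F_t]\le C\eta r .$$

Conditionally on $\mathcal F_t$, the vectors $G_t$ and $\xi_t$ are Gaussian polynomials of degree at most $2P$. Apply hypercontractivity to each increment and Burkholder's inequality to the sums. Markov's inequality with $p=d^{\gamma'/(P+2)}$, together with Assumption 2, then gives all three bounds. ∎
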